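# A One-Integral Proof of the Approximation Guarantee for Self-Tuning Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-tuning layers express the weights of a model as a function of its hyperparameters. For linear models with smooth convex losses, Wenzel, Snoek, Tran and Jenatton bound the error of such a layer by an approximation term plus an optimization term. In this note, we derive their guarantee from a single integral along a line segment, with no preliminary lemma. We also correct a constant. The second of their two inequalities is false as printed, because the optimization tolerance needs a factor of 2. We prove the first inequality as stated and the second with this factor, which we show to be optimal.

## 1 Introduction

The *best-response function* of a learning problem sends each choice of hyperparameters to the corresponding optimal weights. Self-tuning networks [5] approximate this function in one training run, by minimizing the training objective averaged over random hyperparameters.

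Wenzel et al. [8] use these networks to build efficient ensembles. Their main theoretical result, Proposition E.3, shows that nearly minimizing the averaged objective recovers the best-response function, up to the approximation error of the layer. We revisit this result with two goals. First, we seek the most direct route from its hypothesis to its conclusions. Second, we determine the correct constants.

### 1.1 Related work

**Best-response functions.** Lorraine and Duvenaud [4] study hypernetworks expressive enough to represent the best response, and MacKay et al. [5] analyze quadratic objectives. The closest work to ours is [8, Appendix E], which treats smooth convex losses. Its proof quotes a two-sided bound on a Taylor residual, expands the objective (Lemma E.1), and deduces a comparison principle (Lemma E.2). It then applies that principle twice, passing through the error of the exact minimizer. The identity we obtain in (5) is that of their Lemma E.1. Dong, Grigas and Gupta [2, Theorem 2.4] prove a different guarantee for a similar averaged objective. Their bound is uniform over the hyperparameters and depends on the conditioning of the basis.

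**Céa-type estimates.** Bounding the error of a restricted minimizer by a best-approximation error goes back to Céa [1]. Versions for inexact minimizers, proved by comparing objective values, appear in Müller and Zeinhofer [6, Proposition 4] for quadratic energies and in Kaltenbach and Zeinhofer [3, Corollary 12] for $p$-Dirichlet energies. The bound in [6] already has the factor 2 on the tolerance. Both [8] and this note use the same comparison idea. The integral we use is also classical: it is the one in the textbook proof of the descent lemma [7, Lemma 1.2.3].

### 1.2 Contributions

**(a) A direct proof.** Applied to the regularized objective at the best response, that integral gives both the expansion of the objective and the residual bounds. The first conclusion then follows by adding a constant to the hypothesis. This removes the separate algebraic expansion, the comparison lemma, the passage through the exact minimizer's error, and the quoted residual inequality. The proof in [8] is already elementary, so the gain is in the number of steps and prerequisites.

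**(b) Sharp constants.** A one-dimensional ridge regression problem refutes the printed second inequality. It also shows that neither coefficient of the corrected inequality can be lowered while the other is kept.

## 2 Background

### 2.1 Problem statement

**Notations.** We adopt the setting of [8]:

- The data $(\mathbf x,y)$ have distribution $\mathcal P$.
- The hyperparameters $\boldsymbol\lambda=(\lambda_0,\boldsymbol\lambda_1)\in\Lambda$ have distribution $\mathcal Q$, and $\lambda_0>0$ is the regularization strength.
- The features $\phi_{\boldsymbol\lambda_1}(\mathbf x)\in\mathbb R^k$ and the loss $\ell_{\boldsymbol\lambda_1}$ may depend on $\boldsymbol\lambda_1$.
- Given an embedding $\mathbf e:\Lambda\to\mathbb R^q$, the layer with parameter $\mathbf U\in\mathbb R^{k\times q}$ has weights $\mathbf U\mathbf e(\boldsymbol\lambda)$.

The risk, the regularized risk and the averaged objective are

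$$
\begin{aligned}
g_{\boldsymbol\lambda}(\mathbf u)&=\mathbb E_{(\mathbf x,y)\sim\mathcal P}\big[\ell_{\boldsymbol\lambda_1}(y,\phi_{\boldsymbol\lambda_1}(\mathbf x)^\top\mathbf u)\big],\\
f_{\boldsymbol\lambda}(\mathbf u)&=g_{\boldsymbol\lambda}(\mathbf u)+\tfrac{\lambda_0}{2}\|\mathbf u\|^2,\\
F(\mathbf U)&=\mathbb E_{\boldsymbol\lambda\sim\mathcal Q}\big[f_{\boldsymbol\lambda}(\mathbf U\mathbf e(\boldsymbol\lambda))\big].
\end{aligned}
$$

Norms are Euclidean. As is implicit in [8], all functions are measurable and these three objectives are finite.

### 2.2 Assumptions

The result of [8] is stated under two assumptions.

**(A1)** Each $g_{\boldsymbol\lambda}$ is convex and differentiable, and its gradient is $L_{\boldsymbol\lambda}$-Lipschitz.

**(A2)** Both $\mathbb E_{\boldsymbol\lambda}[\lambda_0\mathbf e(\boldsymbol\lambda)\mathbf e(\boldsymbol\lambda)^\top]$ and $\mathbb E_{\boldsymbol\lambda}[\mathbf e(\boldsymbol\lambda)\mathbf e(\boldsymbol\lambda)^\top]$ are positive definite.

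### 2.3 Direct consequences

The functions $f_{\boldsymbol\lambda}$ and $F$ are finite and strongly convex, so they have minimizers $\mathbf w(\boldsymbol\lambda)$ and $\mathbf U^\star$. We need (A2) only so that $\mathbf U^\star$ exists.

The statement involves the error of a layer and the Taylor residual of the risk:

$$
\begin{aligned}
\boldsymbol\Delta_{\mathbf U}&=\mathbf U\mathbf e(\boldsymbol\lambda)-\mathbf w(\boldsymbol\lambda),\\
R(\boldsymbol\Delta)&=g_{\boldsymbol\lambda}(\mathbf w(\boldsymbol\lambda)+\boldsymbol\Delta)-g_{\boldsymbol\lambda}(\mathbf w(\boldsymbol\lambda))-\boldsymbol\Delta^\top\nabla g_{\boldsymbol\lambda}(\mathbf w(\boldsymbol\lambda)).
\end{aligned}
\tag{1}
$$

Both depend on $\boldsymbol\lambda$. We also set $c=-\mathbb E_{\boldsymbol\lambda}[f_{\boldsymbol\lambda}(\mathbf w(\boldsymbol\lambda))]$. This constant is well defined in $(-\infty,+\infty]$, since $f_{\boldsymbol\lambda}(\mathbf w(\boldsymbol\lambda))\le f_{\boldsymbol\lambda}(\mathbf 0)$ and $F(\mathbf 0)$ is finite.

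## 3 Main proposition

In [8], the trained layer is compared with a matrix $\mathbf U_{\rm app}$ minimizing $\mathbb E_{\boldsymbol\lambda}\|\boldsymbol\Delta_{\mathbf U}\|$. We allow any comparison matrix $\mathbf V$. Taking $\mathbf V=\mathbf U_{\rm app}$ gives their Proposition E.3, with $2\varepsilon$ in (4) in place of the printed $\varepsilon$. Below, $\boldsymbol\lambda\sim\mathcal Q$ is drawn independently of the algorithm.

**Proposition 3.1.** *Suppose that the output $\mathbf U_t$ of a possibly randomized algorithm $\mathcal A$ satisfies*

$$
\mathbb E_{\mathcal A}[F(\mathbf U_t)]\le F(\mathbf U^\star)+\varepsilon
\tag{2}
$$

*for some $\varepsilon\ge0$. Then, for every $\mathbf V\in\mathbb R^{k\times q}$,*

$$
\mathbb E_{\mathcal A,\boldsymbol\lambda}\Big[R(\boldsymbol\Delta_{\mathbf U_t})+\tfrac{\lambda_0}{2}\|\boldsymbol\Delta_{\mathbf U_t}\|^2\Big]
\le
\mathbb E_{\boldsymbol\lambda}\Big[R(\boldsymbol\Delta_{\mathbf V})+\tfrac{\lambda_0}{2}\|\boldsymbol\Delta_{\mathbf V}\|^2\Big]+\varepsilon
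\tag{3}
$$

*and*

$$
\mathbb E_{\mathcal A,\boldsymbol\lambda}\big[\lambda_0\|\boldsymbol\Delta_{\mathbf U_t}\|^2\big]
\le
\mathbb E_{\boldsymbol\lambda}\big[(L_{\boldsymbol\lambda}+\lambda_0)\|\boldsymbol\Delta_{\mathbf V}\|^2\big]+2\varepsilon.
\tag{4}
$$

*Proof.* Fix $\boldsymbol\lambda$ and omit it from the notation. Since $\nabla f(\mathbf w)=\mathbf 0$, the fundamental theorem of calculus gives, for every $\boldsymbol\Delta\in\mathbb R^k$,

$$
\begin{aligned}
f(\mathbf w+\boldsymbol\Delta)-f(\mathbf w)
&=\int_0^1\boldsymbol\Delta^\top\big[\nabla f(\mathbf w+s\boldsymbol\Delta)-\nabla f(\mathbf w)\big]\,ds\\
&=\underbrace{\int_0^1\boldsymbol\Delta^\top\big[\nabla g(\mathbf w+s\boldsymbol\Delta)-\nabla g(\mathbf w)\big]\,ds}_{=\,R(\boldsymbol\Delta)}+\tfrac{\lambda_0}{2}\|\boldsymbol\Delta\|^2.
\end{aligned}
\tag{5}
$$

Hence (3) reads $\mathbb E_{\mathcal A}[F(\mathbf U_t)]+c\le F(\mathbf V)+c+\varepsilon$, which holds by (2) because $F(\mathbf U^\star)\le F(\mathbf V)$.

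The integrand of $R(\boldsymbol\Delta)$ is at least $0$ by convexity and at most $sL\|\boldsymbol\Delta\|^2$ by the Lipschitz condition. Thus $0\le 2R(\boldsymbol\Delta)\le L\|\boldsymbol\Delta\|^2$, and doubling (3) gives (4). $\square$

## 4 Sharpness of the constants

This section is not needed for the proof above. It shows that the factor 2 is forced by the problem.

**Proposition 4.1.** *Fix $\mu,L>0$ and $a,b\ge0$. Suppose that*

$$
\mathbb E_{\mathcal A,\boldsymbol\lambda}\big[\lambda_0\|\boldsymbol\Delta_{\mathbf U_t}\|^2\big]
\le
a\,\mathbb E_{\boldsymbol\lambda}\big[(L_{\boldsymbol\lambda}+\lambda_0)\|\boldsymbol\Delta_{\mathbf U_{\rm app}}\|^2\big]+b\,\varepsilon
\tag{6}
$$

*whenever (A1), (A2) and (2) hold with $\lambda_0\equiv\mu$ and $L_{\boldsymbol\lambda}\equiv L$. Then $b\ge2$. Moreover, if $b=2$, then $a\ge1$.*

*Proof.* Let $k=q=1$, $M=L+\mu$ and $0<\eta<1$. Draw $\lambda_1$ uniformly from $\{0,1\}$, and take

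$$
\phi_{\lambda_1}\equiv\lambda_1,\qquad y\equiv M/L,\qquad \ell(y,\hat y)=\tfrac L2(y-\hat y)^2,\qquad e(\mu,0)=1,\qquad e(\mu,1)=\eta.
$$

Assumptions (A1) and (A2) hold, and the best response is $w(\mu,\lambda_1)=\lambda_1$. Since

$$
2\,\mathbb E_{\boldsymbol\lambda}|\Delta_U|=|U|+|\eta U-1|\ge1+(1-\eta)|U|,
$$

with equality at $U=0$, we have $U_{\rm app}=0$. The expectation on the right of (6) is therefore $M/2$. Next,

$$
F(U)+c=\frac{\mu U^2+M(\eta U-1)^2}{4},
\qquad\text{so}\qquad
F(U^\star)+c=\frac{\mu M}{4(\mu+M\eta^2)}.
$$

Let the algorithm output $U_t=1/\eta$. Then (2) holds with equality for

$$
\varepsilon=\frac{\mu}{4\eta^2}-\frac{\mu M}{4(\mu+M\eta^2)},
$$

and the left side of (6) equals

$$
\frac{\mu}{2\eta^2}=\frac{\mu}{\mu+M\eta^2}\cdot\frac M2+2\varepsilon.
$$

As $\eta\to0$, we have $\varepsilon\to\infty$, which forces $b\ge2$. If $b=2$, then (6) reduces to $a\ge\mu/(\mu+M\eta^2)$, and the same limit gives $a\ge1$. $\square$

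For instance, $\mu=L=1$ and $\eta=1/2$ give $\varepsilon=2/3$. The inequality printed in [8], which is (6) with $a=b=1$, would then assert $2\le5/3$.

Defining $\mathbf U_{\rm app}$ by least squares does not repair that inequality, since in this example it can only decrease the right side of (6). The argument in [8] itself yields $2\varepsilon$; the factor is dropped in its last step. The correction leaves the qualitative conclusions of that paper unchanged.

## 5 Discussion

We close with two extensions that can be read off the proof.

**Learned embeddings and low-rank layers.** The proof of Proposition 3.1 never uses the linearity of $\mathbf U\mapsto\mathbf U\mathbf e(\boldsymbol\lambda)$. It applies to any family of maps $\Lambda\to\mathbb R^k$ on which the averaged objective is finite and bounded below, with the infimum replacing $F(\mathbf U^\star)$ in (2). This covers a jointly trained embedding and the factored low-rank layers suggested in [8]. For such families, achieving (2) may require solving a nonconvex problem.

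**Nonconvex losses.** Inequality (3) needs only that $g_{\boldsymbol\lambda}$ be continuously differentiable and that the minimizers exist. Once they exist, convexity and the Lipschitz condition serve only to pass from (3) to the distance bound (4).
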